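\documentclass{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal $L_q$ Bounds on Distributed Estimation\\ via Truncated Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized van Trees inequality of Chen and \"Ozg\"ur converts a bound on Fisher information into a lower bound on the $L_q$ risk of distributed estimation. They left open whether the resulting bound is tight for Gaussian covariance estimation, where the score is sub-exponential. Their bounds on the error per coordinate also do not grow with $q$.

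We prove a stronger van Trees inequality, in which each client's contribution to the Fisher information is truncated at the scale of the error. With matching schemes, it determines the minimax $L_q$ rate of every product exponential family with a regular tail, at every sample size, dimension, and communication or privacy budget. This settles the covariance problem. The known bound can be off by a polynomial factor in the dimension, and the true rate has a regime that the trace of the Fisher information misses. For the Gaussian, Bernoulli and Poisson models we also find the rate uniformly over $1\le q\le\infty$. For Gaussian means, the expected factor $\sqrt q$ appears only with enough samples. With fewer samples, the optimal worst-coordinate error can be of the same order as the optimal average error.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The van Trees inequality \cite{vantrees,gill} bounds the squared error of any estimator from below by the inverse of the Fisher information, averaged over a prior. It is well suited to distributed estimation, where each of $n$ clients holds a sample from $P_\theta$, $\theta\in\mathbb{R}^d$, and may release only $b$ bits or an $\varepsilon$-locally differentially private (LDP) message. The Fisher information that survives such a constraint was bounded in \cite{bho,bco} through the tails of the score. Chen and \"Ozg\"ur \cite{co} extended the van Trees inequality to $L_q$ loss, using Efroimovich's entropic inequality \cite{efroimovich,aras}, and so obtained $L_q$ lower bounds for fully interactive blackboard protocols.

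For fixed $q$, the rates for Gaussian and Bernoulli means are well understood \cite{acst,braverman,caiwei,duchirogers}, and discrete distributions are treated in \cite{acst,yuan}. Two gaps remain. The first concerns scores that are not sub-Gaussian. For a diagonal Gaussian covariance, the bound of \cite{bho,co} on the squared error per coordinate is $\max\{d/(nb^2),1/n\}$, and \cite{co} records its tightness as open even for $q=2$. The second is the dependence on $q$. The per-coordinate bounds of \cite{co} stay bounded as $q\to\infty$, while the error of standard schemes grows like $\sqrt q$. For $L_\infty$ loss and $\varepsilon\le1$, a factor $\sqrt{\log d}$ is known to be necessary for bounded means \cite{djw}.

This paper closes both gaps. Let $\Err_q$ be the minimax value of $(d^{-1}\E\|\hat\theta-\theta\|_q^q)^{1/q}$ over a fixed cube. Let $B=\min(b,d)$ or $B=\min(\varepsilon,\varepsilon^2,d)$, according to the constraint, and put
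\begin{equation}\label{eq:RL}
R=\frac{nB}{d},\qquad \Lambda=\max\Big\{1,\ \min\Big(B,\log\frac dB\Big)\Big\}.
\end{equation}
Thus $R$ is the total budget per coordinate. Our contributions are the following.
\begin{itemize}
\item We prove a \emph{truncated van Trees inequality} (Theorem~\ref{thm:main}). It contains the inequality of \cite{co}, and it charges large values of a client's score linearly instead of quadratically.

\item We show that this inequality is order-optimal, for all $n,d,b,\varepsilon$ and each fixed $q$, in every product exponential family with a regular tail. For Gaussian covariance estimation we obtain, uniformly in $q$,
\[
\Err_q\asymp\min\Big\{1,\ \sqrt{\frac{q}{R\Lambda}}+\frac qR\Big\}.
\]
At $b=\sqrt d$ and large $n$, the squared error exceeds the bound of \cite{bho,co} by a factor of order $\sqrt d/\log d$. The term $1/R$ cannot be derived from the trace of the Fisher information, whatever the prior.

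\item For the Gaussian location model we prove, uniformly in $q$,
\[
\Err_q\asymp\min\Big\{1,\ \frac1{\sqrt R}+\frac1{\sqrt\Lambda}\log\Big(1+\sqrt{\frac{q\Lambda}{R}}\Big)\Big\}.
\]
This is $\sqrt{q/R}$ when $R\ge q\Lambda$, and it can be far smaller otherwise. Both formulas give the $L_\infty$ risk on setting $q=\log(ed)$.
\end{itemize}

Several of our ingredients have precedents. Information inequalities with other moments of the score go back to Barankin \cite{barankin} and Vajda \cite{vajda}, and Young \cite{young} recently gave an $L_q$ van Trees inequality with the conjugate moment. We use the first moment. The new step is to split it among the clients of a blackboard protocol, which we do by a stopping argument modeled on Gundy's decomposition \cite{gundy}. This step plays the role of the Hellinger cut-and-paste argument in \cite{braverman}. In our schemes, clients send the index of an extreme observation, an idea used for correlation estimation in \cite{hadar}. We combine it with noisy bisection \cite{burnashev} and the up-and-down method \cite{dixon}. Rare and expensive corrections are a known source of very small error probabilities in feedback coding \cite{gallager}. An error of order $1/R$ was previously found for non-regular models \cite{vempaty}; here it arises in a smooth one.

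\paragraph*{Organization.} Section~\ref{sec:prelim} states the truncated van Trees inequality. Section~\ref{sec:global} gives the global minimax lower bounds and the matching schemes. Section~\ref{sec:local} gives local versions, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $P_\theta$ have density $f(x;\theta)>0$ for $\theta$ in an open subset of $\mathbb{R}^d$, and write $S_j(x)=\partial_{\theta_j}\log f(x;\theta)$ for the score. Logarithms are natural.

\begin{assumption}\label{as:reg}
The density is $C^1$ in $\theta$, and $|\nabla_\theta f|$ is dominated, locally in $\theta$, by an integrable function. The prior $\pi$ is $C^1$ with compact support. The matrix $J=\int\nabla\pi\nabla\pi^\intercal/\pi$ and the averaged Fisher information $\E_\pi I_X(\theta)$ are finite.
\end{assumption}

Client $i$ holds $X_i\sim P_\theta$, independently of the others. A \emph{blackboard protocol} runs for finitely many steps. At each step a client, chosen as a function of the past, posts a random message whose law depends on the past and on its own sample. We assume that this law has a bounded density with respect to a measure not depending on the sample, which is automatic under both of our constraints. The transcript $Y$ includes any shared randomness. Its likelihood factorizes:
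\begin{equation}\label{eq:factor}
p(y\mid x_1,\dots,x_n)=\prod_{i=1}^n w_i(y,x_i).
\end{equation}
The same holds for each prefix of $Y$. Hence the samples are independent given $\theta$ and any prefix, and a message changes only the conditional law of its author's sample. The score of $Y$ in coordinate $j$ is
\[
\sum_{i=1}^n\xi_{ij},\qquad\text{where }\ \xi_{ij}=\E_\theta[S_j(X_i)\mid Y].
\]
The summands are uncorrelated, so $[I_Y(\theta)]_{jj}=\sum_i\E_\theta\xi_{ij}^2$. We also allow an unprocessed sample, that is, $n=1$ and $Y=X_1$. Put
\[
\Sigma=\big(\E_\pi I_Y(\theta)+J\big)^{-1},\qquad
\kappa(q)=\Big(\frac{\sqrt{2\pi e}}{2(eq)^{1/q}\,\Gamma(1+1/q)}\Big)^q .
\]
Note that $\kappa(q)^{1/q}$ lies between two positive universal constants.

\begin{theorem}[{\cite[Theorem 2.4]{co}}]\label{thm:co}
For $q\ge1$ and any estimator $\hat\theta(Y)$,
\[
\E\|\hat\theta-\theta\|_q^q\ \ge\ \kappa(q)\,d\,(\det\Sigma)^{q/(2d)}.
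\]
\end{theorem}

Fisher information can be dominated by rare messages with very large scores. These say little about the typical error, so we discount them. Let $\Psi(x)=\min(x^2,|x|)$, and define the \emph{truncated Fisher information} at scale $r>0$ by
\[
I_j(r)=\frac1{r^2}\sum_{i=1}^n\E\,\Psi(r\xi_{ij})=\sum_{i=1}^n\E\min\Big(\xi_{ij}^2,\frac{|\xi_{ij}|}{r}\Big).
\]
The expectation includes $\theta\sim\pi$. As $r\downarrow0$, $I_j(r)$ increases to $\E_\pi[I_Y(\theta)]_{jj}$.

\begin{theorem}[Truncated van Trees Inequality]\label{thm:main}
There is a universal constant $C$ such that, under Assumption~\ref{as:reg}, for every protocol, estimator, $q\ge1$ and $r>0$,
\[
\E\|\hat\theta-\theta\|_q^q\ \ge\ \kappa(q)\sum_{j=1}^d
\max\Bigg\{\sqrt{\Sigma_{jj}},\ \frac{1}{C\big(\sqrt{J_{jj}+I_j(r)}+rI_j(r)\big)}\Bigg\}^{q}.
\]
\end{theorem}

The first term in the maximum returns Theorem~\ref{thm:co}, by the AM-GM and Hadamard inequalities. The second term is the new one. By Jensen's inequality it gives, for any $A\ge1$,
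\begin{equation}\label{eq:trace}
\frac{r^2}{d}\sum_j\big(J_{jj}+I_j(r)\big)\le A
\quad\Longrightarrow\quad
\E\|\hat\theta-\theta\|_q^q\ge d\,(cr/A)^q,
\end{equation}
with a universal $c>0$.

Growth in $q$ depends on errors of small probability. For these we replace the score by a one-sided finite difference. The first part of the next statement combines Assouad's method with the Bretagnolle--Huber inequality \cite{tsybakov}; see \cite{acst} for related bounds.

\begin{proposition}\label{prop:shift}
Fix $t\in\mathbb{R}^d$ and $r\ne0$, and let $\theta$ be uniform on $\prod_j\{t_j,t_j+r\}$. If $\theta_j=t_j$, let $Q_{ij}=\E_\theta[f(X_i;\theta+re_j)/f(X_i;\theta)\mid Y]$. Otherwise let $Q_{ij}=1$. Put
\[
D(r)=\frac1d\sum_{i,j}\E\big[Q_{ij}-1-\log Q_{ij}\big].
\]
Then $\E\|\hat\theta-\theta\|_q^q\ge\frac d4(|r|/2)^qe^{-2D(r)}$. If $d\ge16$ and $D(r)\le(\log d)/20$, then also $\E\|\hat\theta-\theta\|_\infty\ge|r|/20$.
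\end{proposition}

\section{Distributed Estimation under Information Constraints}\label{sec:global}

\subsection{Problem Setup}

\paragraph*{$b$-bit communication constraint} Messages are bits, and each client posts at most $b\ge1$ of them in total. We set $B=\min(b,d)$.

\paragraph*{$\varepsilon$-local differential privacy} Changing one sample changes the probability of any event about $Y$ by a factor of at most $e^\varepsilon$. We set $B=\min(\varepsilon,\varepsilon^2,d)$.

\medskip
In both cases $R$ and $\Lambda$ are given by \eqref{eq:RL}. We study the following product models.

\begin{assumption}\label{as:model}
The $d$ coordinates of a sample are independent. Coordinate $j$ has density $\exp(\theta_j\mathsf T(x)-\mathsf A(\theta_j))$ with $\theta_j\in[0,1]$, and $[0,1]$ is interior to the natural parameter space. There are constants $c_0,C_0>0$ and a nondecreasing \emph{tail profile} $s$ on $[1,\infty)$, with $s(1)=1$ and $s(\ell)/\ell$ nonincreasing, such that for all $\theta$ and $\ell\ge1$,
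\[
P_\theta\big(|S_j|>C_0s(\ell)\big)\le e^{-\ell},\qquad
P_\theta\big(S_j\ge c_0s(\ell)\big)\ge e^{-C_0\ell}.
\]
\end{assumption}

Any compact interval reduces to $[0,1]$ by an affine change, and a smooth bi-Lipschitz reparametrization affects only constants. Standard tail estimates show that the assumption covers the following models, on any compact interval interior to the parameter range.
\begin{center}
\begin{tabular}{lcc}
\toprule
Model & $s(\ell)$ & Score bounded below\\
\midrule
Gaussian location, $\mathcal N(\theta,\sigma^2I_d)$ & $\sqrt\ell$ & no\\
Gaussian covariance, $\mathcal N(0,\mathsf{diag}(\theta))$ & $\ell$ & yes\\
Product Bernoulli & $1$ & yes\\
Product Poisson & $\ell/\log(e\ell)$ & yes\\
\bottomrule
\end{tabular}
\end{center}

Taking the infimum over blackboard protocols that obey the constraint, and over estimators, define
\[
\Err_q=\inf\sup_{\theta\in[0,1]^d}\Big(\frac1d\,\E_\theta\|\hat\theta-\theta\|_q^q\Big)^{1/q},
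\qquad
\Err_\infty=\inf\sup_{\theta\in[0,1]^d}\E_\theta\|\hat\theta-\theta\|_\infty .
\]
In every bound on $\Err_\infty$, the letter $q$ on the right-hand side stands for $\log(ed)$. From now on, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on the one-dimensional model and its interval. \emph{They do not depend on $n,d,b,\varepsilon$ or $q$.}

The rates are expressed through the function
\begin{equation}\label{eq:rho}
\rho(x)=\min_{1\le\ell\le\min(\Lambda,x)}\ \frac1{s(\ell)}\sqrt{\frac\ell x}\quad(x\ge1),
\qquad \rho(x)=1\quad(x<1).
\end{equation}
To interpret it, note that reporting an event of probability $e^{-\ell}$ costs about $\ell$ bits and conveys Fisher information about $s(\ell)^2$. A budget $x$ buys $x/\ell$ such reports. The restriction $\ell\le\Lambda$ says that a client can afford these reports and has enough of them to make. The restriction $\ell\le x$ says that a typical coordinate must receive at least one. It is this last restriction that truncation detects.

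\subsection{Global Minimax Lower Bounds}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:model} hold. Under either constraint, for all $n,d$ and $1\le q\le\infty$:
\begin{enumerate}
\item[(a)] $\Err_q\gtrsim\rho(R)$.
\item[(b)] If the score is bounded below, then $\Err_q\gtrsim\rho(R/q)$.
\item[(c)] In the Gaussian location model,
\begin{equation}\label{eq:location}
\Err_q\gtrsim\min\Big\{1,\ \frac1{\sqrt R}+\frac1{\sqrt\Lambda}\log\Big(1+\sqrt{\frac{q\Lambda}R}\Big)\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph*{Sketch of the proof} We cut the score at the level exceeded with probability $e^{-2\Lambda}$. Mutual information controls the part below the cut, and Bessel's inequality controls the part above it. This combines the two separate estimates of \cite{bho}, and it bounds both $I_j(r)$ and $D(r)$. We then apply \eqref{eq:trace} and Proposition~\ref{prop:shift}. The details are in Appendix~\ref{app:lower}. \qedwhite

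\subsection{Achievability}

\begin{theorem}\label{thm:upper}
In the setting of Theorem~\ref{thm:lower}, sequentially interactive schemes achieve
\begin{enumerate}
\item[(a)] $\Err_q\lesssim\rho(R/q)\le q\,\rho(R)$ in every model;
\item[(b)] the right-hand side of \eqref{eq:location}, up to a constant, in the Gaussian location model.
\end{enumerate}
\end{theorem}

So Theorem~\ref{thm:main} gives the correct rate $\rho(R)$ for each fixed $q$ throughout the class. The four models in the table are determined uniformly in $q$.

\begin{corollary}\label{cor:rates}
Under either constraint, for all $n,d$ and $1\le q\le\infty$:
\begin{itemize}
\item Gaussian location model: $\Err_q$ has the order of the right-hand side of \eqref{eq:location}.
\item Gaussian covariance estimation: $\Err_q\asymp\min\{1,\sqrt{q/(R\Lambda)}+q/R\}$.
\item Product Bernoulli model: $\Err_q\asymp\min\{1,\sqrt{q/R}\}$.
\item Product Poisson model: for $R\ge q$, $\Err_q\asymp\sqrt{q/(R\ell)}\,\log(e\ell)$ with $\ell=\min(\Lambda,R/q)$. For $R<q$, $\Err_q\asymp1$.
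\end{itemize}
\end{corollary}

For covariance estimation with $b\le d\le nb$, this reads
\[
\Err_2^2\asymp\max\Big\{\frac{d}{nb^2},\ \frac{d}{nb\log(ed/b)},\ \Big(\frac d{nb}\Big)^2\Big\}.
\]
In this range, the bound of \cite[Corollary 3.2]{co} is therefore tight in exactly two cases: when $b\gtrsim d$, and when $b\lesssim\log(ed)$ and $n\gtrsim d$.

\begin{remark}[Truncation is needed]
In the covariance model, let $\Lambda$ be large and $\ell=\lfloor\Lambda\rfloor$. Let each client take $\lfloor B/\ell\rfloor$ disjoint blocks of $2^\ell$ coordinates, and send for each block the index $M$ of the entry largest in absolute value. For every $\theta$, one index has Fisher information of trace at least $(\E_\theta S_M)^2\gtrsim\ell^2$. Hence $\mathsf{Tr}\,I_Y(\theta)\gtrsim dR\Lambda$. The trace form of Theorem~\ref{thm:co} \cite[Proposition 2.5]{co} thus gives at most $C(R\Lambda)^{-1/2}$, for any prior. For $1\le R\le\Lambda$, Theorem~\ref{thm:main} gives $c/R$, which is larger by the unbounded factor $\sqrt{\Lambda/R}$.
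\end{remark}

\begin{remark}[$L_\infty$ loss for Gaussian means]
Let $b=\lceil\log d\rceil$ with $d$ large. If $R\ge\log^2d$, then $\Err_\infty\asymp\sqrt{d\log d/(nb)}$. If $1\le R\le\log d/(\log\log d)^2$, then $\Err_\infty\asymp\Err_1\asymp\sqrt{d/(nb)}$. The reason is that a badly estimated coordinate produces extreme residuals much more often than the others. Clients can point to it, while their silence about the other coordinates costs almost nothing.
\end{remark}

\section{Local Minimax Bounds}\label{sec:local}

The priors in our proofs live on cubes no wider than the error, and these cubes can be placed anywhere.

\begin{theorem}\label{thm:local}
Fix $\theta^0\in[0,1]^d$, and let $\delta$ be the right-hand side of any one of the bounds in Theorem~\ref{thm:lower}. That bound remains true when the supremum defining $\Err_q$ is restricted to $\|\theta-\theta^0\|_\infty\le\delta$.
\end{theorem}

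The schemes of Theorem~\ref{thm:upper} do not depend on $\theta^0$. The rates of Corollary~\ref{cor:rates} are therefore also the local minimax rates at every instance, with no condition on the sample size.

\section{Conclusion and Future Works}\label{sec:conclusion}

Truncating the Fisher information makes the $L_q$ van Trees inequality order-optimal for product exponential families with a regular tail, at all sample sizes. Three questions remain. For non-Gaussian families whose score is unbounded on both sides, we locate the dependence on $q$ only between $\rho(R)$ and $\rho(R/q)$. Our schemes use interaction, and we do not know which of the rates can be reached without it. Finally, we have not determined leading constants.

\newpage
\appendix
\section{Missing Proofs}

The four lemmas stated in this appendix are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}

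\begin{lemma}[Chain rule with truncation]\label{lem:chain}
For a universal $C$ and all $r>0$,
\[
\E\Big|\sum_i\xi_{ij}\Big|\le C\big(\sqrt{I_j(r)}+rI_j(r)\big).
\]
\end{lemma}

Fix $j$. Given $Y$ and the other coordinates of $\theta$, the coordinate $\theta_j$ has a compactly supported $C^1$ density $g$. It satisfies $2\sup g\le\int|g'|$, and $g'/g=\partial_j\log\pi+\sum_i\xi_{ij}$. Therefore
\[
\PP(|\hat\theta_j-\theta_j|\le x)\le mx,\qquad
m=\sqrt{J_{jj}}+\E\Big|\sum_i\xi_{ij}\Big|.
\]
Integrating gives $\E|\hat\theta_j-\theta_j|^q\ge m^{-q}/(q+1)\ge(2m)^{-q}$. Since $\kappa(q)^{1/q}$ is bounded, Lemma~\ref{lem:chain} yields the second term of the maximum.

For the first term, put $w=\Sigma e_j/\Sigma_{jj}$ and condition on $\theta-\theta_jw$. This leaves a one-dimensional problem in $\theta_j$. Its Fisher information plus that of its prior averages to $w^\intercal\Sigma^{-1}w=1/\Sigma_{jj}$. The scalar case of Theorem~\ref{thm:co} and Jensen's inequality give $\E|\hat\theta_j-\theta_j|^q\ge\kappa(q)\Sigma_{jj}^{q/2}$. Now sum over $j$. \qedwhite

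\subsection{Proof of Proposition~\ref{prop:shift}}

Let $F=\{j:\theta_j=t_j\}$. For $j\in F$, let $U_j$ be the likelihood ratio of $Y$ under $\theta+re_j$ against $\theta$. By \eqref{eq:factor}, $U_j=\prod_iQ_{ij}$. Each $Q_{ij}$ and $U_j$ has mean one, so
\begin{equation}\label{eq:kl}
d\,D(r)=\E\sum_{j\in F}(-\log U_j)=\E\sum_{j\in F}(U_j-1-\log U_j).
\end{equation}
Given the other coordinates, let $K_j$ be the Kullback--Leibler divergence of the law of $Y$ under $\theta_j=t_j$ from its law under $\theta_j=t_j+r$. By \eqref{eq:kl}, $d^{-1}\sum_j\E K_j=2D(r)$. The Bretagnolle--Huber inequality says that any test between these two laws has average error at least $e^{-K_j}/4$. Hence $\PP(|\hat\theta_j-\theta_j|\ge|r|/2)\ge\E e^{-K_j}/4$, and Jensen's inequality gives the first claim.

For the second, suppose $\E\|\hat\theta-\theta\|_\infty<|r|/20$. Rounding $\hat\theta$ gives $\tilde\theta$ with $\PP(\tilde\theta\ne\theta)\le0.1$. The posterior mass of the true $\theta$ is then below $1/2$ with probability at most
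\[
0.1+\E\big[\pi(\tilde\theta\mid Y);\ \pi(\tilde\theta\mid Y)<\tfrac12\big]\le0.1+\E[1-\pi(\tilde\theta\mid Y)]\le0.2 .
\]
So with probability at least $0.3$ we have both $\sum_{j\in F}U_j\le1$ and $|F|\ge d/2$. On this event, the last sum in \eqref{eq:kl} is at least $|F|(\log|F|-1)$, by AM-GM. That sum is always nonnegative. Thus $D(r)\ge0.15(\log(d/2)-1)>(\log d)/20$ for $d\ge16$. \qedwhite

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:local}}\label{app:lower}

\begin{lemma}[Information from one client]\label{lem:budget}
Fix $\theta$, a client $i$, and a protocol obeying either constraint. Let $\psi=\Psi$ and $0<M\le1$, or let $\psi(x)=x^2$ and $M>0$. For each $j$, let $g_j$ be a centered function of the $j$-th coordinate of $X_i$ such that
\[
(\E_\theta g_j^4)^{1/2}\le M,\qquad
P_\theta\big(\psi(g_j)>M\ell\big)\le e^{-\ell}\quad(1\le\ell\le2\Lambda).
\]
Then $\sum_j\E_\theta\,\psi\big(\E_\theta[g_j\mid Y]\big)\le CMB$ for a universal $C$.
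\end{lemma}

\paragraph{Information per unit of budget.} For $0<r\le1$ define
\[
H(r)=\max_{1\le\ell\le\Lambda}\frac{\Psi(rs(\ell))}{\ell}.
\]
The function $s$ is continuous and $s(\ell)/\ell$ is nonincreasing. So the maximum is attained at some $\ell$ with $rs(\ell)\le1$, and $H(r)=\max_\ell\min(1,rs(\ell))^2/\ell$. From these two expressions,
\begin{equation}\label{eq:H}
r^2\le H(r)\le1,\qquad H(ar)\ge aH(r)\quad(1\le a\le1/r).
\end{equation}
Moreover, for $x\ge1$, $\rho(x)$ is the solution of $xH(r)=1$. In particular $xH(\rho(x))\le1$ for all $x>0$, and $\rho(x/a)\le a\rho(x)$ for $a\ge1$.

Suppose $g_j$ is centered and $|g_j|\le Cr(1+|S_j|)$. We have $s(\ell)\le2s(\max(1,\ell/2))$, and $S_j$ has bounded fourth moment. So Lemma~\ref{lem:budget} applies to a small constant multiple of $g_j$, with $\psi=\Psi$ and $M=H(r)$. Summing over clients,
\begin{equation}\label{eq:sum}
\frac1d\sum_{i,j}\E_\theta\,\Psi\big(\E_\theta[g_j(X_i)\mid Y]\big)\le CRH(r).
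\end{equation}

\paragraph{Part (a).} Let $r=\rho(R)$. Take a cube of side $r$ in $[0,1]^d$ containing $\theta^0$, with the product of squared-cosine priors. Then $J_{jj}=4\pi^2/r^2$. By \eqref{eq:sum} with $g_j=rS_j$, we have $r^2d^{-1}\sum_jI_j(r)\le CRH(r)\le C$. Now \eqref{eq:trace} proves the claim for finite $q$. The case $q=\infty$ follows from $\|\cdot\|_\infty\ge\|\cdot\|_1/d$.

\paragraph{Bounding $D(r)$.} Apply Proposition~\ref{prop:shift} to the vertices of a cube of side $|r|$ in $[0,1]^d$ containing $\theta^0$. For $\theta_j=t_j$, write the likelihood ratio as
\[
1+g_j=\exp(rS_j-\alpha_j),\qquad0\le\alpha_j\le Cr^2,
\]
and otherwise let $g_j=0$. Take $|r|\le c$ so that $\alpha_j\le1/3$. If $Q_{ij}\ge1/2$, then $Q_{ij}-1-\log Q_{ij}\le\Psi(Q_{ij}-1)$. If $Q_{ij}<1/2$, Jensen's inequality gives $\log2<-\log Q_{ij}\le|r\xi_{ij}|+1/3$. Then $|r\xi_{ij}|>1/3$, and $Q_{ij}-1-\log Q_{ij}\le|r\xi_{ij}|\le3\Psi(r\xi_{ij})$. With \eqref{eq:sum}, this shows
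\begin{equation}\label{eq:D}
D(r)\le\frac1d\sum_{i,j}\E\,\Psi\big(\E_\theta[g_j(X_i)\mid Y]\big)+CRH(|r|).
\end{equation}

\paragraph{Part (b).} Take $r=-c\rho(R/q)$. Since $r<0$ and $S_j$ is bounded below, the exponent $rS_j-\alpha_j$ is bounded above. Hence $|g_j|\le C|r|(1+|S_j|)$. By \eqref{eq:H}--\eqref{eq:D}, $D(r)\le CRH(|r|)\le Ccq$. For small $c$, Proposition~\ref{prop:shift} gives $\Err_q\gtrsim|r|$ for finite $q$, and for $q=\infty$ when $d\ge16$. If $d<16$, then $\log(ed)<4$ and part (a) suffices.

\paragraph{Part (c).} The term $R^{-1/2}$ is part (a). For the other term let $0<r\le c$ and $1\le\ell\le2\Lambda$. With probability at least $1-e^{-\ell}$,
\[
|g_j|\le e^{Cr\sqrt\ell}-1\le\sqrt{\ell/(2\Lambda)}\,\big(e^{Cr\sqrt{2\Lambda}}-1\big),
\]
by convexity. Also $(\E g_j^4)^{1/2}\le Cr^2$ and $H(r)=r^2$. So Lemma~\ref{lem:budget} applies with $\psi(x)=x^2$ and $M=(e^{C_1r\sqrt\Lambda}-1)^2/\Lambda$ for a suitable $C_1$, and \eqref{eq:D} gives $D(r)\le CRM$. Take
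\[
r=c\min\Big\{1,\ \Lambda^{-1/2}\log\big(1+\sqrt{q\Lambda/R}\big)\Big\}.
\]
Since $(1+y)^a-1\le ay$ for $0\le a\le1$, we get $D(r)\le Cc^2q$. We conclude as in part (b).

Each prior was supported within distance $\delta$ of $\theta^0$, so Theorem~\ref{thm:local} follows too. \qedwhite

\subsection{Proof of Theorem~\ref{thm:upper}}

Call $d/B$ clients one \emph{unit}, so that $R$ units are available. Each client speaks once. We use two kinds of messages.

\paragraph{Plain queries.} Let $\phi_j$ be a randomized binary test of coordinate $j$. With $T\ge3$ units, the server can estimate every $\E\phi_j$, with independent errors of sub-Gaussian norm at most $C/\sqrt T$. If $B\ge1$, each client sends $\lfloor B\rfloor$ test outcomes, each through randomized response with parameter $1$. If $B=\varepsilon^2<1$, each client sends one outcome with parameter $\varepsilon$. Hoeffding's inequality gives the claim in both cases.

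\paragraph{Polls.} Let $1\le\ell\le\Lambda/3$ be an integer, $N=2^\ell$ and $\eta=N^{-4}$. Split the coordinates into consecutive blocks of size $N$, padding the last with dummies. In a poll of a block, a client marks each coordinate $j$ with $+$, with $-$, or not at all. The rule depends on the past, on that coordinate of its sample, and on fresh coins. The client reports a uniformly chosen marked coordinate with its sign, or a blank if there is none. With probability $(2N+1)\eta\le1/2$, it replaces the report by a uniform one of the $2N+1$ symbols.

A report takes $\ell+2\le3\ell$ bits. It is $3\ell$-LDP, because every symbol has probability at least $\eta$. So a client can answer $\lfloor B/(3\ell)\rfloor\ge1$ polls on different blocks. Since $N\le d/B$, polling every block once costs at most $13\ell/N$ units.

Given the past, let $a_j^\pm$ be the probabilities of the marks, and let $\alpha=\sum_j(a_j^++a_j^-)$, summed over the block. Marks are independent across coordinates. Jensen's inequality, applied to the number of competing marks, gives
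\begin{equation}\label{eq:poll}
\PP\big(\text{report}=(j,\pm)\big)=\omega_ja_j^\pm+\eta,\qquad
1\ge\omega_j\ge\max\Big\{\frac1{2N},\frac1{2(1+\alpha)}\Big\}.
\end{equation}
Call a poll \emph{crowded} if $\alpha>1$. A crowded poll reports a marked coordinate with probability at least $1/4$. In an uncrowded poll, $\omega_j\ge1/4$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $0<w\le1$, $z\ge1$ and $t\in[0,1]^d$. With $Cz/H(w)$ units, the server can guess the signs of all $\theta_j-t_j$ so that each guess with $|\theta_j-t_j|\ge w/6$ is wrong with probability at most $2e^{-z}$.
\end{lemma}

\paragraph{Part (a).} At stage $k=0,\dots,K-1$, each coordinate has an interval of length $w_k=(2/3)^k$, starting from $[0,1]$. Apply Lemma~\ref{lem:compare} at the midpoints with $w=w_k$ and $z=q(K-k)$. Keep the two thirds of each interval on the side guessed. At the end, output any point of the last interval.

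If $\theta_j$ first leaves its interval at stage $k$, the error is at most $w_k$. So
\[
\E|\hat\theta_j-\theta_j|^q\le w_K^q+2\sum_{k<K}w_k^qe^{-q(K-k)}\le4w_K^q .
\]
By \eqref{eq:H}, the cost is at most $Cq\sum_k(K-k)(2/3)^{K-k}/H(w_K)\le C'q/H(w_K)$ units, with $C'\ge1$. If $C'\rho(R/q)\ge1$, there is nothing to prove. Otherwise take the largest $K$ with $w_K\ge C'\rho(R/q)$. Then $H(w_K)\ge C'q/R$, so the cost is at most $R$.

\begin{lemma}[Repair]\label{lem:repair}
In the Gaussian location model there is a constant $\ell_*$ with the following property. Let $\ell\in[\ell_*,\Lambda/3]$ be an integer, $N=2^\ell$, $h=2\sigma/\sqrt\ell$, $a\in[h,1]$ and $T\ge1/N$. Suppose the server holds estimates $t_j\in[0,1]$ with
\begin{equation}\label{eq:invariant}
\E\exp\big((|t_j-\theta_j|-a)_+/h\big)\le e^T .
\end{equation}
Suppose they are independent across groups of at most $N^{1/4}$ coordinates, each group lying in one block. Then $C\ell T$ units produce estimates $t_j'\in[0,1]$, independent across blocks, with
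\begin{equation}\label{eq:tail}
\PP\big(|t_j'-\theta_j|>a+xh\big)\le3\exp(-Te^x)\qquad(x\ge8).
\end{equation}
\end{lemma}

\paragraph{Part (b).} We may assume $R\ge6$. Spend $R/2$ units on plain queries about the signs of the coordinates. Inverting $\theta_j\mapsto\Phi(\theta_j/\sigma)$ on $[0,1]$, where $\Phi$ is the normal distribution function, gives independent estimates with sub-Gaussian errors of order $R^{-1/2}$. Their $L_q$ error is at most $C\sqrt{q/R}$. This proves the claim when $q\Lambda\le R$.

Now let $q\Lambda>R$. The target is then at least of order $\min(R,\Lambda)^{-1/2}$, so we may assume that $\min(R,\Lambda)$ exceeds any given constant. For a small $c$, put
\[
\ell_0=\lfloor c\min(R,\Lambda)\rfloor,\quad T_0=cR/\ell_0\ge1,\quad
\ell_k=4^k\ell_0,\quad T_k=8^{-k}T_0,\quad h_k=\frac{2\sigma}{\sqrt{\ell_k}} .
\]
Let $a_0=h_0$ and $a_{k+1}=a_k+(8+4k)h_k$, so that $a_k\le25h_0\le1$. Apply Lemma~\ref{lem:repair} with $(\ell_k,a_k,T_k)$ for $k=0,\dots,K$, where $K$ is the last index with $\ell_K\le\Lambda/3$. The cost is $C\sum_k\ell_kT_k\le2CcR\le R/2$.

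We check the hypotheses. The blocks of one stage serve as the groups of the next. At $k=0$, \eqref{eq:invariant} holds for small $c$, because $h_0\ge2\sigma/\sqrt{cR}$. For the induction, put $A=T_ke^{8+4k}$. Since $h_{k+1}=h_k/2$, \eqref{eq:tail} bounds the left side of \eqref{eq:invariant} at stage $k+1$ by
\[
1+\int_0^\infty6e^{2y}\exp(-Ae^y)\,dy\le1+\frac6{A^2}\le1+T_{k+1}.
\]
The last step uses $T_k\ge8^{-k}$.

At stage $K$, \eqref{eq:tail} with $x=8+\log(1+q/T_K)+y$ gives a probability of at most $3e^{-qy}$. Integrating,
\[
\big(\E|\hat\theta_j-\theta_j|^q\big)^{1/q}\le25h_0+h_K\big(11+\log(1+q/T_K)\big).
\]
Here $h_0\lesssim R^{-1/2}+\Lambda^{-1/2}$ and $h_K\lesssim\Lambda^{-1/2}$. Also $8^K\le(\Lambda/\ell_0)^{3/2}$, which gives $q/T_K\lesssim(q\Lambda/R)^{3/2}$. This is the claimed bound.

In both parts, the case $q=\infty$ follows from $\E\|\cdot\|_\infty\le(\E\|\cdot\|_q^q)^{1/q}$ with $q=\log(ed)$, since then $d^{1/q}\le e$. \qedwhite

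\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:chain}}

Drop the index $j$. By scaling we may take $r=1$, and we write $I=\sum_i\E\Psi(\xi_i)$. Let $\xi_i(t)$ be the conditional mean of $S(X_i)$ given $\theta$, the shared randomness and the first $t$ messages. It is a martingale from $0$ to $\xi_i=\xi_i(\infty)$. At each step, at most one of these $n$ martingales moves. Let $\tau_i$ be the first time that $|\xi_i(t)|>1$.

\paragraph{Up to the stopping times.} Let $G(x)=\sqrt{1+x^2}-1\le\Psi(x)$. This function is convex, and $G''$ is bounded below on $[-2,2]$ by a positive constant. Hence
\[
G(x+\Delta)-G(x)-G'(x)\Delta\ge c\,\Psi(\Delta)\qquad(|x|\le1,\ \Delta\in\mathbb{R}).
\]
Summing along the stopped martingale and using Jensen's inequality,
\[
c\,\E\sum_{t\le\tau_i}\Psi\big(\xi_i(t)-\xi_i(t-1)\big)\le\E G(\xi_i(\tau_i))\le\E\Psi(\xi_i).
\]
Only one martingale moves at a time, so the increments $\Delta_t$ of $\sum_i\xi_i(t\wedge\tau_i)$ satisfy $\E\sum_t\Psi(\Delta_t)\le CI$. Split each increment according to whether $|\Delta_t|\le1$, and subtract the conditional mean from each part. The small parts are orthogonal, and the large parts are handled by the triangle inequality. This gives
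\[
\E\Big|\sum_i\xi_i(\tau_i)\Big|\le\sqrt{CI}+2CI .
\]

\paragraph{After the stopping times.} Let $m_i=\E[|\xi_i|;\tau_i<\infty]$. Optional stopping gives $m_i\ge\E[|\xi_i(\tau_i)|;\tau_i<\infty]\ge\PP(\tau_i<\infty)$. Hence
\[
m_i\le\tfrac12m_i+\E\big[|\xi_i|;|\xi_i|>\tfrac12\big]\le\tfrac12m_i+2\E\Psi(\xi_i).
\]
It follows that $\sum_i\E|\xi_i-\xi_i(\tau_i)|\le2\sum_im_i\le8I$. \qedwhite

\subsection{Proof of Lemma~\ref{lem:budget}}

If $B=d$, the claim follows from $\psi(x)\le x^2$ and Jensen's inequality. So let $B<d$. Write $P$ for the law of $X_i$ and $\nu$ for its law given $Y$. We first show that
\begin{equation}\label{eq:chi}
\E\,\chi^2(\nu\|P)\le e^B-1,\qquad\text{and hence}\qquad\E\,\mathsf{KL}(\nu\|P)\le B .
\end{equation}
Under LDP, $d\nu/dP$ has mean one and lies in $[e^{-\varepsilon},e^\varepsilon]$. So $1+\chi^2\le2\cosh\varepsilon-1\le e^{\min(\varepsilon,\varepsilon^2)}$. Under the $b$-bit constraint we use the counting argument of \cite{how}. Given the shared randomness, \eqref{eq:factor} implies
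\[
1+\E\chi^2=\sum_y\frac{\E\,p(y\mid X_i)^2}{p(y)}\le\sum_y\prod_{k\ne i}\E w_k(y,X_k)\le2^b .
\]
For the last step, let client $i$ post fair coin flips instead of its messages. Each transcript then has probability at least $2^{-b}$ times the displayed product.

Now split $g_j=g_j'+g_j''$, where $g_j'=g_j\mathbf 1\{\psi(g_j)\le2\Lambda M\}$. We use that $\psi(x+y)\le C(\psi(x)+\psi(y))$, and that $\psi$ is within a factor $2$ of a convex function.

\paragraph{Above the cut.} By Cauchy--Schwarz, $\E(g_j'')^2\le Me^{-\Lambda}$. The centered $g_j''$ are orthogonal under $P$. Bessel's inequality with \eqref{eq:chi} gives one bound, and Jensen's inequality gives another:
\[
\E\sum_j(\E_\nu g_j''-\E_Pg_j'')^2\le Me^{-\Lambda}\min(e^B-1,d)\le MB .
\]
The last step holds because $\Lambda\ge B$ or $\Lambda\ge\log(d/B)$.

\paragraph{Below the cut.} Now $P(\psi(g_j')>M\ell)\le e^{-\ell}$ for all $\ell\ge1$. Let $K_j$ be the divergence of the $j$-th marginal of $\nu$ from that of $P$. We claim that
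\begin{equation}\label{eq:marginal}
\psi(\E_\nu g_j'-\E_Pg_j')\le CMK_j .
\end{equation}
We use the entropy inequality $\E_\nu u\le K_j+\log\E_Pe^u$, valid for functions $u$ of coordinate $j$. If $K_j\ge1$, take $u=\psi(g_j')/(2M)$. This gives $\E_\nu\psi(g_j')\le CMK_j$, and \eqref{eq:marginal} follows from Jensen's inequality and $\E_P\psi(g_j')\le CM$.

If $K_j<1$, note that $\psi(x)\le M\ell$ implies $|x|\le\sqrt M\,\ell$ for $\ell\ge1$. So $g_j'/\sqrt M$ is sub-exponential, and $u=\lambda(g_j'-\E_Pg_j')/\sqrt M$ satisfies $\log\E_Pe^u\le C\lambda^2$ for $|\lambda|\le1/2$. Taking $\lambda=\pm\sqrt{K_j}/2$ proves \eqref{eq:marginal}.

Since $P$ is a product measure, $\sum_jK_j\le\mathsf{KL}(\nu\|P)$. Sum \eqref{eq:marginal} and apply \eqref{eq:chi}. \qedwhite

\subsection{Proof of Lemma~\ref{lem:compare}}

\paragraph{Threshold tests.} For an integer $\ell\ge2$, let $\phi_j$ be the randomized test that fires on the largest values of $\mathsf T$ and has probability $2^{-\ell}$ of firing under $t_j$. Let $\beta(\theta_j)$ be its firing probability under $\theta_j$. Then $(\log\beta)'$ is the mean of $S_j$ over its top $\beta$-fraction, which is nonnegative.

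This mean is at least $cs(\ell)$ whenever $\beta\le2^{1-\ell}$. For $\ell\ge3C_0$, this follows from the lower tail bound of Assumption~\ref{as:model} at level $\ell/(3C_0)$. For smaller $\ell$, the mean over the top half is already at least $\E|S_j|/2\ge c$. Consequently, if $|\theta_j-t_j|\ge w/6$, then $\log(2^\ell\beta(\theta_j))$ has the sign of $\theta_j-t_j$, and
\begin{equation}\label{eq:tilt}
\big|\log(2^\ell\beta(\theta_j))\big|\ge\min\{\log2,\ cws(\ell)\}.
\end{equation}

Choose $\ell'\le\Lambda$ with $v=ws(\ell')\le1$ and $H(w)=v^2/\ell'$. If $\ell'<6$, then $H(w)\le6w^2$. In that case plain queries with the tests of level $\ell=2$ and $Cz/w^2$ units suffice. Otherwise take $\ell=\lfloor\ell'/3\rfloor$, $N=2^\ell$ and $T=\lceil Cz/v^2\rceil$.

\paragraph{Voting.} Poll each block $60NT$ times, at a cost of $C\ell T\le Cz/H(w)$ units. A coordinate is \emph{active} until it has been reported $T$ times, and only active coordinates are marked. For each of them the client flips a fair coin. On heads it marks $+$ if $\phi_j$ fires. On tails it marks $-$ with probability $1/N$. The guess is the majority sign of the first $T$ reports, and is arbitrary if there are fewer.

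Here $a_j^+/a_j^-=N\beta(\theta_j)$ and $\omega_ja_j^-\ge1/(4N^2)\ge\eta$. By \eqref{eq:poll} and \eqref{eq:tilt}, each report of an active $j$ has the correct sign with conditional probability at least $1/2+cv$. By Azuma's inequality, the probability of collecting $T$ reports without a correct majority is at most $e^{-cTv^2}\le e^{-z}$.

It remains to show that $j$ collects $T$ reports. For each poll let
\[
W=\mathbf 1\{j\text{ is reported}\}+N^{-1}\mathbf 1\{\text{an active coordinate is reported}\}\in[0,2].
\]
While $j$ is active, $W$ has conditional mean at least $1/(8N)$, whether or not the poll is crowded. So $\E[e^{-W}\mid\text{past}]\le e^{-1/(20N)}$. On the other hand, the sum of the $W$'s over this period is at most $2T$. Thus $j$ is still active at the end with probability at most $e^{2T-3T}\le e^{-z}$. \qedwhite

\subsection{Proof of Lemma~\ref{lem:repair}}

Let $\lambda=10^{-4}/N$ and $p(x)=1-\Phi((\mu-x)/\sigma)$, with $\mu$ chosen so that $p(a)=\lambda$. As $\ell\to\infty$, we have $\mu\sim\sigma\sqrt{2\ell\log2}$. By Mills' ratio, $h(\log p)'\to2\sqrt{2\log2}$ uniformly on $[-2,2]$ and in $a$. Choose $\ell_*$ so that, for $\ell\ge\ell_*$, we have $\mu>0$ and
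\begin{equation}\label{eq:slope}
2\le h(\log p)'\le3\ \text{ on }[-2,2],\qquad\eta\le\frac{\lambda}{200N},\qquad e^{1/h}\le N^{1/4}.
\end{equation}

\paragraph{The scheme.} Poll each block $m=\lceil200NT\rceil$ times, at a cost of $C\ell T$ units. Mark coordinate $j$ with $+$ if its observed value exceeds $t_j+\mu$, and with $-$ if it is below $t_j-\mu$. After a report $(j,\pm)$, move $t_j$ by $\pm h$ and clip it to $[0,1]$. The output $t_j'$ is a median of the $m$ values that $t_j$ had just before the polls. Different blocks use independent data and coins, so their outputs are independent.

\paragraph{A drift inequality.} Put $u_j=|t_j-\theta_j|$ and $V_j=(u_j-a)_+/h$. Let $P_j$ be the conditional probability that the next poll reports $j$. The mark pointing toward $\theta_j$ has probability $p(u_j)$, and the opposite mark has probability $p(-u_j)$. No move raises $V_j$ by more than $1$.

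Suppose $V_j\ge1$. A move toward $\theta_j$ then lowers $V_j$ by $1$. By \eqref{eq:poll} and \eqref{eq:slope}, the opposite move is at most $e^{-4}+0.01<0.03$ times as likely. Hence $\E[e^{\Delta V_j}-1\mid\text{past}]\le-P_j/2$. If instead $V_j<1$, then $P_j\le2e^3\lambda+2\eta\le41\lambda$. So in both cases
\[
\E[e^{\Delta V_j}-1\mid\text{past}]\le-P_j/2+100\lambda .
\]
Only one coordinate of a block moves in a poll, so these bounds add over any subset $F$ of the block. Write $V_F$ and $P_F$ for the sums over $F$, and $V_F^0$ for the initial value. Then $\exp(V_F+\sum(P_F/2-100\lambda|F|))$, with the sum over completed polls, is a supermartingale. Given the initial estimates, Markov's inequality yields
\begin{equation}\label{eq:super}
\PP\Big(\sum_{\text{polls}}P_F\ge y\Big)\le\exp\big(V_F^0+100\lambda|F|m-y/2\big).
\end{equation}

\paragraph{Few polls are crowded.} Let $F$ be the whole block. By \eqref{eq:invariant} and Jensen's inequality, $\E V_F^0\le NT$. Also, $V_F^0$ is a sum of independent group totals, each at most $N^{1/4}/h\le\sqrt N$. The Chernoff bound gives $\PP(V_F^0>3NT)\le e^{-T\sqrt N}$.

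If at least $m/4$ polls are crowded, then $\sum P_F\ge m/16$. When $V_F^0\le3NT$, \eqref{eq:super} bounds the probability of this by $\exp(3NT+m/100-m/32)\le e^{-NT}$.

\paragraph{The median is accurate.} Suppose fewer than $m/4$ polls are crowded and $|t_j'-\theta_j|>a+xh$. Then $u_j>a+xh$ in at least $m/4$ uncrowded polls. In each of them $P_j\ge\lambda e^{2x}/4$, by \eqref{eq:slope}. Apply \eqref{eq:super} with $F=\{j\}$ and $y=\lambda me^{2x}/16$, and average using \eqref{eq:invariant}. Since $0.02T\le\lambda m\le0.0201T$, this event has probability at most
\[
\exp\big(3.01T-Te^{2x}/1600\big)\le\exp(-Te^x)\qquad(x\ge8).
\]
Errors never exceed $1$, so only $x\le1/h$ matters, and there $e^x\le\sqrt N$. Each of the three failure probabilities is therefore at most $\exp(-Te^x)$, which proves \eqref{eq:tail}. \qedwhite

\end{document}
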